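\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vol}{\mathrm{vol}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Field Estimation from Noisy Binary Sensors:\\
Mean Square and Almost Sure Convergence from One Orthogonality Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The series estimator of Wang and Ishwar, which recovers a bounded field from one noisy bit per randomly placed sensor, is revisited. Its random error is written as a sum of terms, one for each sensor and each basis function, that are orthogonal on the product of the probability space and the field domain. The integrated mean squared error (MSE) bound is then Pythagoras' theorem. The almost sure convergence theorem follows from the same relation and the Cauchy--Schwarz inequality, with no martingale and no concentration inequality. Both theorems are proved at full strength. The amplitude conditions on the basis in the second theorem turn out to be unnecessary, and the number of estimated coefficients may grow almost linearly with the number of sensors.
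\end{abstract}

\section{Introduction}

In \cite{WI}, Wang and Ishwar studied how well a field can be recovered when each of $n$ randomly placed sensors reports only whether its noisy sample exceeds a random threshold. They proved two theorems about an estimator with $m$ terms. Their Theorem~3.1 bounds the integrated MSE and is the source of all their decay rates. Their Theorem~3.2 gives almost sure convergence at almost every point. The two proofs use different tools. The first computes the moments of the estimated coefficients. The second bounds the amplitude of each sensor's contribution, builds a martingale, and applies the Azuma--Hoeffding inequality and the Borel--Cantelli lemma.

The present paper derives both theorems from a single second--moment identity, equation \eqref{eq:pyth} below. (i) Applied to one rectangle of indices, it gives the integrated MSE exactly (Theorem~\ref{thm:mse}). (ii) Applied to nested rectangles, it shows that almost sure convergence is automatic once the variance term of the MSE decays faster than a fixed power of $1/\log n$ (Theorem~\ref{thm:crit}). (iii) The hypotheses of \cite[Theorem~3.2]{WI} force this term to be $o(n^{-1/2})$, so that theorem is a special case (Theorem~\ref{thm:as}).

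Step (i) uses the same facts as \cite{WI}, and the gain there is only brevity. The main simplification is that almost sure convergence no longer needs a separate large--deviation argument. Beyond basic integration theory, the proofs use only Pythagoras' theorem and the Cauchy--Schwarz inequality.

The ingredients are classical. Removing the bias of a sign measurement by dithering goes back at least to \cite{Masry}, and the bias--variance decomposition of series estimators to \cite{Cencov}. Masry and Ishwar \cite{MI} give exact bias and variance expressions for related estimators from binary sensors, and no novelty is claimed for the equality in Theorem~\ref{thm:mse}. The binary splitting in step (ii) is due to Rademacher \cite{Rad} and Menshov \cite{Men}; see \cite[Lemma~1]{MM} for a modern account. The few lines of it that we need are written out. Results of that type have been used before to prove strong consistency, for example of least squares estimates \cite{Hou}. What is added here is the observation that the splitting applies to the sensor index and the basis index simultaneously, together with the reduction in step (iii). We have not found this argument in the literature on this estimator.

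Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:fourier} specializes them to the Fourier basis. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:end} compares the two methods.

\section{Problem Formulation}\label{sec:model}

The model is that of \cite{WI}.

\textbf{Field Model:} The domain $\cD\subset\mathbb{R}^d$ is compact. The unknown field $f$ belongs to the set $\mathcal{F}$ of measurable functions from $\cD$ to $[-a,a]$.

\textbf{Random Sensor Deployment:} The locations $X_1,X_2,\ldots$ are independent and identically distributed (iid), with a known density $p_X$ on $\cD$.

\textbf{Additive Noise:} Sensor $i$ samples $Y_i=f(X_i)+Z_i$. The $Z_i$ are iid with mean zero and $|Z_i|\le b$, and their law is otherwise arbitrary. Thus $|Y_i|\le c:=a+b$.

\textbf{Binary Quantization:} Sensor $i$ reports $B_i=+1$ if $Y_i>T_i$ and $B_i=-1$ otherwise, where the $T_i$ are iid uniform on $[-c,c]$. The sequences $(X_i)$, $(Z_i)$, $(T_i)$ are independent and are defined on a probability space $\Omega$.

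\textbf{Reconstruction and Distortion Criterion:} An estimate $\hat f$ is formed from $(X_i,B_i)_{i\le n}$. Its integrated MSE is $\E\|f-\hat f\|^2$, where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $\mathbf{L}^2(\cD)$.

\section{Main Results}\label{sec:main}

\subsection{The estimator}

Let $\{\phi_j\}_{j\ge0}$ be any orthonormal basis of $\mathbf{L}^2(\cD)$, real or complex. Write $\alpha_j=\langle f,\phi_j\rangle$ and $f_m=\sum_{j<m}\alpha_j\phi_j$. The approximation error $\|f-f_m\|^2=\sum_{j\ge m}|\alpha_j|^2$ is non--increasing in $m$ and tends to zero. The estimator of \cite{WI} is
\[
\hat f_{n,m}:=\frac1n\sum_{i=1}^n\sum_{j<m}\xi_{ij}\,\phi_j,
\qquad
\xi_{ij}:=cB_i\,\frac{\phi_j^*(X_i)}{p_X(X_i)}.
\]
Its performance is governed by the numbers
\[
v_j:=\int_{\cD}\frac{|\phi_j(x)|^2}{p_X(x)}\,dx\in[0,\infty],
\]
where $0/0:=0$ and $t/0:=\infty$ for $t>0$. All statements below hold for every $f\in\mathcal{F}$ and every noise law allowed in Section~\ref{sec:model}.

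\subsection{Integrated MSE}

\begin{theorem}[Integrated MSE; Theorem 3.1 of \cite{WI}]\label{thm:mse}
For all $n,m\ge1$,
\begin{equation}\label{eq:mse}
\E\|f-\hat f_{n,m}\|^2\le\frac{c^2}{n}\sum_{j<m}v_j+\|f-f_m\|^2 .
\end{equation}
When the right side is finite, it exceeds the left side by exactly $\|f_m\|^2/n$.
\end{theorem}

\subsection{Almost sure convergence}

As in \cite{WI}, let the number of terms $m(n)$ be a non--decreasing sequence of positive integers. Denote the random error and the variance term of \eqref{eq:mse} by
\[
S_n:=\hat f_{n,m(n)}-f_{m(n)},
\qquad
V_n:=\frac{c^2}{n}\sum_{j<m(n)}v_j .
\]

\begin{theorem}[Variance Decay Implies Almost Sure Convergence]\label{thm:crit}
If
\begin{equation}\label{eq:crit}
\sum_{r\ge1}r^2\,V_{2^r}<\infty,
\end{equation}
then for almost every $x\in\cD$, $S_n(x)\to0$ almost surely.
\end{theorem}

Suppose in particular that the deployment satisfies
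\begin{equation}\label{eq:nu}
\inf_{x\in\cD}p_X(x)=\nu>0 .
\end{equation}
Then $V_n\le c^2m(n)/(\nu n)$. Hence \eqref{eq:crit} holds for \emph{every} basis as soon as $m(n)=O(n/\log^{3+\delta}n)$ for some $\delta>0$. The next theorem lies well inside this range.

\begin{theorem}[Theorem 3.2 of \cite{WI}]\label{thm:as}
Assume \eqref{eq:nu}. Suppose that there are a constant $C_1>0$ and non--negative numbers $\Lambda_m$ such that
\begin{align}
\Big|\sum_{j<m}\frac{\phi_j(x)\phi_j^*(y)}{p_X(y)}\Big|&\le C_1\Lambda_m
&&\text{for all $m$ and almost every $(x,y)\in\cD\times\cD$},\label{eq:ker}\\
\sum_{n\ge1}\exp\big(-\epsilon^2n/\Lambda_{m(n)}^2\big)&<\infty
&&\text{for all $\epsilon>0$}.\label{eq:exp}
\end{align}
Then for almost every $x\in\cD$, $S_n(x)\to0$ almost surely.
\end{theorem}

The statement in \cite{WI} also assumes that $\Lambda_m$ increases and that $|f_m|\le C_2\Lambda_m$ almost everywhere for all $f\in\mathcal{F}$. Neither assumption is needed. The proof consists in showing that \eqref{eq:ker} and \eqref{eq:exp} imply
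\begin{equation}\label{eq:trace}
m\le C_1\Lambda_m
\qquad\text{and hence}\qquad
m(n)=o(\sqrt n).
\end{equation}

\section{Achievable Truncation Rates for the Fourier Basis}\label{sec:fourier}

This section is not used in the proofs. Let $\cD=[0,1]$, assume \eqref{eq:nu}, and take the Fourier basis with frequencies ordered $0,-1,1,-2,2,\ldots$. Carleson's theorem \cite{Car} states that $f_m\to f$ almost everywhere for every $f\in\mathbf{L}^2([0,1])$. So for $m(n)=\lceil n^\psi\rceil$ with any $\psi\in(0,1)$, Theorem~\ref{thm:crit} gives $\hat f_{n,m(n)}(x)\to f(x)$ almost surely, for almost every $x$. This covers the value $\psi=1/2$ used in \cite{WI} for fields of bounded variation, which by \eqref{eq:trace} is out of reach of Theorem~\ref{thm:as}.

The full range of $\psi$ is also proposed in \cite{WI}, by way of Proposition~3.1(i) there. That proposition asserts \eqref{eq:ker} whenever $m/\Lambda_m^2\to0$ and both $f_m$ and the sum in \eqref{eq:ker}, divided by $\Lambda_m$, converge almost everywhere. The assertion is not correct. For the Fourier basis with $p_X=1$, these two quantities are bounded in modulus by $a\sqrt m$ and $1/|\sin\pi(x-y)|$. Thus $\Lambda_m=m^{3/4}$ meets the hypotheses, but it violates the consequence $m\le C_1\Lambda_m$ of \eqref{eq:ker}. Theorem~\ref{thm:crit} supplies the convergence that the proposition was meant to give.

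\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:mse}}

We may assume $v_j<\infty$ for $j<m$. In particular, these $\phi_j$ vanish almost everywhere on $\{p_X=0\}$. Given $(X_i,Z_i)$, the bit $B_i$ equals $\pm1$ with probability $(c\pm Y_i)/(2c)$, so $\E[cB_i\mid X_i]=\E[Y_i\mid X_i]=f(X_i)$. Together with $B_i^2=1$, this gives $\E\xi_{ij}=\alpha_j$ and $\E|\xi_{ij}|^2=c^2v_j$.

The functions $u_{ij}:=(\xi_{ij}-\alpha_j)\phi_j$ are orthogonal in $\mathbf{L}^2(\Omega\times\cD)$. Indeed, in
\[
\E\langle u_{ij},u_{kl}\rangle=\mathrm{Cov}(\xi_{ij},\xi_{kl})\,\langle\phi_j,\phi_l\rangle
\]
the first factor vanishes if $i\ne k$, and the second if $j\ne l$. So for any finite set $R$ of pairs $(i,j)$ with $v_j<\infty$,
\begin{equation}\label{eq:pyth}
\E\Big\|\sum_{(i,j)\in R}u_{ij}\Big\|^2=\sum_{(i,j)\in R}\big(c^2v_j-|\alpha_j|^2\big)=:w(R).
\end{equation}
For $R=\{1,\ldots,n\}\times\{0,\ldots,m-1\}$, the sum of the $u_{ij}$ is $n(\hat f_{n,m}-f_m)$, which is orthogonal to $f-f_m$. Therefore
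\[
\E\|f-\hat f_{n,m}\|^2=\frac{w(R)}{n^2}+\|f-f_m\|^2
=\frac{c^2}{n}\sum_{j<m}v_j-\frac{\|f_m\|^2}{n}+\|f-f_m\|^2 .
\tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem \ref{thm:crit}}

Let $G_n:=nS_n$ be the sum of the $u_{ij}$ over $R_n:=\{1,\ldots,n\}\times\{0,\ldots,m(n)-1\}$, with $G_0:=0$ and $R_0:=\emptyset$. The $v_j$ involved are finite by \eqref{eq:crit}. The rectangles are nested, so \eqref{eq:pyth} gives
\begin{equation}\label{eq:inc}
\E\|G_t-G_s\|^2=w(R_t)-w(R_s),\qquad s\le t .
\end{equation}
For $r\ge1$, consider the $r$ partitions of $(0,2^r]$ into equal intervals of length $1,2,4,\ldots,2^{r-1}$. Summing over all intervals $(s,t]$ of these partitions, put
\[
Q_r(x):=\frac{r}{4^{r-1}}\sum_{(s,t]}|G_t(x)-G_s(x)|^2 .
\]
If $2^{r-1}\le n<2^r$, the binary expansion of $n$, read from its leading digit, splits $(0,n]$ into at most $r$ of these intervals. By the Cauchy--Schwarz inequality,
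\[
|S_n(x)|^2=|G_n(x)|^2/n^2\le Q_r(x).
\]
On each of the $r$ partitions, \eqref{eq:inc} telescopes to $w(R_{2^r})\le4^rV_{2^r}$. Hence
\[
\int_{\cD}\E\sum_{r\ge1}Q_r(x)\,dx\le4\sum_{r\ge1}r^2V_{2^r}<\infty .
\]
So for almost every $x$, the series $\sum_rQ_r(x)$ is almost surely finite. Its terms then tend to zero, and so does $S_n(x)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:as}}

Let $A\subseteq\cD$ have positive volume. Multiplying \eqref{eq:ker} by $p_X(y)/\vol(A)$ and integrating over $A\times A$ gives
\[
\sum_{j<m}\frac{1}{\vol(A)}\Big|\int_A\phi_j\Big|^2\le C_1\Lambda_m\int_Ap_X .
\]
Sum this over the cells $A$ of a finite measurable partition of $\cD$, ignoring null cells. The result is $\sum_{j<m}\|P\phi_j\|^2\le C_1\Lambda_m$, where $P$ is the orthogonal projection onto the functions that are constant on each cell. Simple functions are dense in $\mathbf{L}^2(\cD)$, so a suitable partition brings all $m$ of these norms arbitrarily close to $1$. Thus $m\le C_1\Lambda_m$.

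The terms of the series \eqref{eq:exp} tend to zero, so $\Lambda_{m(n)}=o(\sqrt n)$. This proves \eqref{eq:trace}. By \eqref{eq:nu}, $V_n\le c^2m(n)/(\nu n)=o(n^{-1/2})$, and Theorem~\ref{thm:crit} applies. \hfill$\blacksquare$

\section{Concluding Remarks}\label{sec:end}

The almost sure theorem concerns only almost every $x$, so one may integrate over $x$ before estimating anything. After that integration, different basis functions are orthogonal just as different sensors are, and their amplitudes play no role. This is why second moments suffice and why the amplitude conditions disappear. The argument of \cite{WI} works at a fixed $x$ and is itself short once the Azuma--Hoeffding inequality is granted. It also yields an exponential tail bound for each $n$, which is not part of the theorem and is not recovered here. We do not know whether the factor $r^2$ in \eqref{eq:crit} can be reduced for this estimator.

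\end{document}
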